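# Sequential Causal Imitation with Forgetting: A Complete Graphical Criterion and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan and Di (2022) proved that a reward cannot be imitated when it shares a C-component with the expert's policy. That condition ignores the imitator's memory, while the complete criterion of Kumor, Zhang, and Bareinboim (2021) assumes that nothing is forgotten. This paper studies an imitator that keeps each observation for a prescribed time and then loses it. We give a graphical condition, depending on the policy space, under which a single model forces a total variation error arbitrarily close to 1. The condition characterizes non-imitability, and is testable in polynomial time, whenever every observed cause of the reward can reach it without passing through a further action. Driving templates have this property. For general diagrams, we prove that no computable criterion exists. Imitability is undecidable even for one forgetful agent, one reward, and no unobserved confounders.

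## 1 Introduction

Causal imitation learning asks whether demonstrations determine a policy that reproduces an expert's latent reward. Zhang, Kumor, and Bareinboim (2020) answered this question for a single action. For sequential driving problems, Theorem 1 of Ruan and Di (2022) gives a sufficient condition for failure. If the expert's policy and the reward share a C-component of the reward's ancestral graph, then two observationally equivalent models have no common imitating policy.

The closest stronger result is due to Kumor, Zhang, and Bareinboim (2021). Their sequential π-backdoor criterion is necessary and sufficient when each action may read the whole observed past. Later work treats inverse reinforcement learning and partial identification (Ruan et al. 2023, 2024) and context-specific independence (Jamshidi, Akbari, and Kiyavash 2023). Tagor, Li, and Bareinboim (2026) give assumptions under which a sliding window suffices. These results do not characterize what an imitator with a given limited memory can do. In fact, the sequential π-backdoor is no longer necessary for such an imitator.

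**Example 1.** Variables arrive in the order $S_1,S_2,A_1,A_2,S_3,A_3,R$, with arrows

$$S_2\to A_1\to A_2\to A_3\to R,\qquad S_1\to A_2,\qquad S_1\to S_3\to R,\qquad S_2\to R.$$

Each of the imitator's actions reads only the two variables immediately before it. The backdoor criterion makes $A_3$ read $A_2$. It then fails at $A_2$, which cannot block $A_2\leftarrow S_1\to S_3\to R$. Nevertheless, imitation is always possible.

- If $A_1$ has at least as many values as $A_2$, draw $a_2\sim P(a_2\mid s_1,s_2)$ and encode it in $A_1$. Decode it at $A_2$, and draw $A_3$ from $P(a_3\mid a_2)$.
- Otherwise, draw $a_1\sim P(a_1\mid s_2)$, encode it in $A_2$, and draw $A_3$ from $P(a_3\mid a_1,s_3)$.

Both policies reproduce the law of $(S_2,S_3,A_3)$, and hence that of $R$.

The example works because $A_1$ and $A_2$ affect the reward only through later actions, so they can serve as storage. Our contributions are the following:

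- We prove a criterion for failure that applies to every policy space, needs only one model, and gives an error arbitrarily close to 1 (Thm. 1).
- We show that it is complete for forgetful imitators on *anchored* diagrams, where such storage is excluded (Thm. 2).
- We prove that without anchoring, imitability of a single reward by a forgetful imitator is undecidable (Thm. 3).

Section 2 states the problem. Section 3 gives the graphical criterion, and Section 4 gives the undecidability theorem.

## 2 Sequential Causal Imitation with Forgetting

**Conventions:** Capital letters denote variables and bold letters denote sets. Domains are finite and nonempty, so constants are allowed. $An(R)$ is the set of ancestors of $R$, including $R$. Proofs are in the appendix.

### 2.1 Preliminaries on Imitation Learning

The variables have a temporal order $\prec$. The last one is the latent reward $R$. It may be the reward $R_t$ of one step, a return, or a vector of rewards. The observed set $\boldsymbol O$ contains the actions.

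**Policy spaces:** A policy space $\Pi$ gives each action $A$ a *scope* $\boldsymbol S_A\subseteq\boldsymbol O$ of earlier variables. A policy consists of one conditional distribution $\pi_A(a\mid\boldsymbol s_A)$ per action.

**Forgetting:** $\Pi$ is *forgetful* if, for all actions $A,A'$,

$$V\prec A\prec A'\ \text{ and }\ V\in\boldsymbol S_{A'}\quad\Longrightarrow\quad V\in\boldsymbol S_A .$$

Thus a variable, once dropped, never returns. Examples include perfect recall, sliding windows, and the scopes $\{S_t,A_{t-1},S_{t-1}\}$ used by Ruan and Di.

### 2.2 Preliminaries on Causality

**Models:** A causal diagram $\mathcal G$ is a directed acyclic graph whose arrows respect $\prec$. A bi-directed arrow stands for a latent root with two children. A model $M$ gives each node a domain and a conditional distribution given its parents (Pearl 2009). We write $P$ for the expert regime and $P_\pi$ for the regime in which $\pi$ replaces the mechanisms of the actions.

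**Sequential π-backdoor** (Kumor, Zhang, and Bareinboim 2021): Choose a subset of each scope. Form $\mathcal G_A$ by making the chosen subsets the parent sets of all actions after $A$. The criterion requires one of two conditions for each $A$. Either $A\notin An(R)$ in $\mathcal G_A$, or its subset d-separates it from $R$ in $\mathcal G_A$ once the arrows out of $A$ are deleted.

### 2.3 Problem Formulation

$P(R)$ is *imitable* with respect to $\langle\mathcal G,\Pi\rangle$ if, for all observed domains and every observational distribution $P(\boldsymbol O)$, some $\pi\in\Pi$ satisfies

$$P_\pi(R;M)=P(R;M)\quad\text{for every model } M \text{ of } \mathcal G \text{ that induces } P(\boldsymbol O).\tag{1}$$

The problem is to decide this property from $\langle\mathcal G,\Pi\rangle$.

## 3 Graphical Criterion for Forgetful Imitators

A directed path is *passive* if no node after its first is an action. A node is *anchored* if it has a passive path to $R$, and $R$ itself is anchored. The diagram is *anchored* if every observed ancestor of $R$ is anchored. In a driving template, the dynamics provide the passive paths $A_j\to S_{j+1}\to\cdots\to S_t\to R_t$.

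For an action $A$, the *live set* $\boldsymbol L_A$ consists of the nodes before $A$ that have an anchored non-action child after $A$. These nodes, observed or latent, carry the environment's memory past $A$.

### 3.1 Why the Imitator Fails

**Definition 1 (Open Walk).** Let $A$ be an anchored action. An *open walk* is a sequence of adjacent nodes $A=V_0,V_1,\dots,V_m$, with repetitions allowed, such that:

1. $V_1,\dots,V_m\prec A$ and $V_m\in\boldsymbol L_A$;
2. at each collider $V_{i-1}\to V_i\leftarrow V_{i+1}$, the node $V_i$ is anchored;
3. at every other position $i\ge1$, including $i=m$, we have $V_i\notin\boldsymbol S_A$.

**Theorem 1 (Not Imitable along an Open Walk).** *Let $\mathcal G$ and $\Pi$ be arbitrary. If there is an open walk, then for every $\varepsilon>0$ there is a single model in which every $\pi\in\Pi$ satisfies $d_{TV}(P_\pi(R),P(R))\ge1-\varepsilon$.*

Because there is only one model, the failure persists even if the imitator knows all the mechanisms.

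**Example 2.** Take the arrows $S_{j-1},A_{j-1}\to S_j$ and $S_j,A_{j-1}\to A_j$ for $j\le t$. Add $S_t,A_t\to R_t$ and $S_t\leftarrow U\to R_t$, with $U$ latent. No action shares a C-component with $R_t$, and an imitator with perfect recall succeeds. If $A_t$ reads only $S_t$, however, the walk $A_t\leftarrow A_{t-1}\to S_t\leftarrow U$ is open. Thm. 1 then rules out every such policy.

### 3.2 When the Imitator Succeeds

Write $\boldsymbol S_A^*=\boldsymbol S_A\cap An(R)$.

**Theorem 2 (Completeness on Anchored Diagrams).** *If $\mathcal G$ is anchored and $\Pi$ is forgetful, the following are equivalent:*

1. *$P(R)$ is imitable.*
2. *There is no open walk.*
3. *$(A\perp\!\!\!\perp\boldsymbol L_A\setminus\boldsymbol S_A^*\mid\boldsymbol S_A^*)_{\mathcal G}$ for every anchored action $A$.*

*When they hold, the rules $\pi_A=P(A\mid\boldsymbol S_A^*)$ imitate the expert.*

Condition 3 takes one d-separation test per action. By Thms. 1 and 2, the worst-case error on this class is either 0 or 1.

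The next proposition identifies the expert's policy node with its action. Together with Example 2, it shows that on anchored diagrams Thm. 1 has a strictly weaker hypothesis than the theorem of Ruan and Di, as well as a stronger conclusion.

**Proposition 1.** Let $\mathcal G$ be anchored. Suppose a path of bi-directed arrows through observed ancestors of $R$ joins an action to $R$. Then there is an open walk for every $\Pi$.

## 4 Undecidability in General Diagrams

**Theorem 3 (No Computable Criterion).** *From an integer polynomial $f$ one can compute a diagram $\mathcal G_f$, whose only latent node is $R$, and a forgetful policy space $\Pi_f$, such that:*

1. *If $f$ has no integer zero, then $P(R)$ is imitable.*
2. *If $f$ has an integer zero, there are a model with binary $R$ and a $\delta>0$ such that the expert has $R=1$ surely, while every policy has $\mathbb E[R\mid do(\pi)]\le1-\delta$. All domains in this model have at least two values.*

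*Imitability for forgetful policy spaces is co-r.e.-complete, and in particular undecidable.*

The bound in part 2 also holds for mixtures of policies. So the problem stays undecidable if the imitator knows the model, shares a random seed among its actions, or only needs to reach the expert's mean reward.

Several ideas behind the proof have precedents. Carey, Lee, and Evans (2024) use finite action domains as information bottlenecks. Li (2022) proves undecidability for network coding, where the question is whether some alphabet admits a code. Ioannidis and Ramakrishnan (1995) reduce Diophantine equations to comparisons of polynomials with nonnegative coefficients. Our lower bound counts tables, as in the cell-probe model (Yao 1981).

### 4.1 An Inequality between Domain Sizes

For positive integers $x=(p_1,c_1,\dots,p_N,c_N)$, let

$$D(x)=\prod_{i=1}^N c_i\lceil p_i/c_i\rceil .\tag{2}$$

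Write $\mathbf 1$ for the all-ones vector.

**Proposition 2.** From $f$ one can compute $N$ and a polynomial $Q(x)$ with nonnegative integer coefficients, involving every variable, such that:

1. If $f$ has no integer zero, then every $x$ satisfies $D(x)=1$ or $Q(x)-Q(\mathbf 1)\ge D(x)$.
2. If $f$ has an integer zero, then $Q(x)<D(x)$ for some $x$ with all entries at least 2.

### 4.2 Causal Template for the Inequality

Let $\mathcal Y$ be the set of the $2N$ variable names, and let $h$ be one more name. Write $Q=\mu_1+\dots+\mu_k$ as a sum of monic monomials, with repetitions, so that $k=Q(\mathbf 1)$.

The temporal order begins with observed roots, called *sources*: $W$, and $Z_y$ for each $y\in\mathcal Y\cup\{h\}$. It continues with the stages

$$T_1,\dots,T_N,\quad C_1,B_1,\dots,C_k,B_k,\quad F,\quad X,$$

and ends with $R$. A stage consists of new observed nodes, called *readings* of the sources, followed by actions. Most actions have a *type* in $\mathcal Y\cup\{h\}$. The name of a stage also denotes its action or tuple of actions.

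| Stage | One reading of | Actions | Remembered actions |
|---|---|---|---|
| $T_i$ | $Z_{p_i}$ | one of type $c_i$ | $T_1,\dots,T_{i-1}$ |
| $C_j$ | each $Z_y$, $y\in\mathcal Y\cup\{h\}$ | one of type $h$, and one of type $y$ per factor $y$ of $\mu_j$, with multiplicity | all $T_i$, and $B_{j-1}$ if $j>1$ |
| $B_j$ | $W$ | one of type $h$ | all $T_i$, and $C_j$ |
| $F$ | $Z_h$ | one, untyped | $B_k$ |
| $X$ | $W$ and each $Z_y$, $y\in\mathcal Y$ | one, untyped | $F$ |

Table 1: The stages of $\langle\mathcal G_f,\Pi_f\rangle$.

**Scopes:** An action reads the readings of its stage, the earlier actions of its stage, and the remembered actions in Table 1. Each variable is read by an initial run, possibly empty, of the actions that follow it. Hence $\Pi_f$ is forgetful.

**Arrows:** $\mathcal G_f$ is the union of the following directed paths, each in temporal order:

- for each source, a path from the source through all its readings to $R$;
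- for each type $y$, a path from $Z_y$ through all actions of type $y$ to $F$;
- the path $W\to F\to X\to R$.

In a model, assign to each name $y\in\mathcal Y\cup\{h\}$ the smallest domain size among the actions of type $y$. This defines the *widths* $x$ and $h$.

**Proposition 3.** If the widths satisfy $D(x)=1$ or $Q(x)-Q(\mathbf 1)\ge D(x)$, then a policy determined by $P(\boldsymbol O)$ satisfies Eq. (1).

**Proposition 4.** If $Q(x)<D(x)$ and all entries of $x$ are at least 2, then there is a model as in Thm. 3(2).

Informally, the expert evaluates a table $W$ at an address formed from the other sources. The imitator never reads $W$ together with all those sources, so it must pass the address through some $C_j$. Here $Q$ measures the room in these stages, and $D$ counts the addresses left after the hints $T_i$ are known.

The gap becomes total over a long horizon. Repeat $\langle\mathcal G_f,\Pi_f\rangle$ at steps $t=0,1,\dots$, add the arrows $R_{t-1}\to R_t$, and consider time-homogeneous models with a fixed initial value $R_{-1}$.

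**Corollary 1.** If $f$ has no integer zero, a stationary policy reproduces the law of the whole reward process in every such model. Otherwise, in some such model the expert has $R_t=1$ for all $t$, while every policy has $\mathbb E[R_t\mid do(\pi)]\le(1-\delta)^{t+1}$.

## 5 Conclusions

On anchored diagrams, open walks characterize the failure of a forgetful imitator. On general diagrams, no computable extension of the C-component condition or of the sequential π-backdoor can do so. Our reduction remembers some variables longer than others. Decidability for general diagrams with one common window length remains open, although Example 1 shows that the backdoor criterion is already incomplete there.

## References

Carey, R.; Lee, S.; and Evans, R. J. 2024. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.

Davis, M. 1973. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly*, 80(3): 233–269.

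Ioannidis, Y. E.; and Ramakrishnan, R. 1995. Containment of conjunctive queries: Beyond relations as sets. *ACM Transactions on Database Systems*, 20(3).

Jamshidi, F.; Akbari, S.; and Kiyavash, N. 2023. Causal imitability under context-specific independence relations. *NeurIPS*.

Kumor, D.; Zhang, J.; and Bareinboim, E. 2021. Sequential causal imitation learning with unobserved confounders. *NeurIPS*.

Li, C. T. 2022. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

Pearl, J. 2009. *Causality*. Cambridge University Press.

Ruan, K.; and Di, X. 2022. Learning human driving behaviors with sequential causal imitation learning. *AAAI*.

Ruan, K.; Zhang, J.; Di, X.; and Bareinboim, E. 2023. Causal imitation learning via inverse reinforcement learning. *ICLR*.

Ruan, K.; Zhang, J.; Di, X.; and Bareinboim, E. 2024. Causal imitation for Markov decision processes: A partial identification approach. *NeurIPS*.

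Shachter, R. D. 1998. Bayes-Ball: The rational pastime. *UAI*.

Tagor, E.; Li, M.; and Bareinboim, E. 2026. Scalable causal imitation learning. arXiv:2607.17003.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Yao, A. C. 1981. Should tables be sorted? *Journal of the ACM*, 28(3).

Zhang, J.; Kumor, D.; and Bareinboim, E. 2020. Causal imitation learning with unobserved confounders. *NeurIPS*.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 1

The additive model below adapts the exclusive-or constructions of Kumor, Zhang, and Bareinboim (2021) and Ruan and Di (2022).

Fix an integer $q\ge\varepsilon^{-2}$. For each position $i$ on the walk, give the node $V_i$ a coordinate $\xi_i\in\mathbb Z_q$. Let $\xi_i$ be the sum of the coordinates at those adjacent positions whose arrows point into $V_i$. If there are none, let $\xi_i$ be fresh and uniform. The value of a node is its tuple of coordinates, which may be empty.

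Fresh values $u_0,\dots,u_n$ alternate with colliders along the walk. The two end coordinates and the vector of collider coordinates are therefore

$$a:=\xi_0=u_0,\qquad v:=\xi_m=u_n,\qquad c:=(u_0+u_1,\dots,u_{n-1}+u_n).$$

Under the expert, $(c,v)$ is uniform, and $a=g_c(v)$ for a bijection $g_c$.

Choose a passive path to $R$ from $A$, from each collider, and from $V_m$. Since $V_m\in\boldsymbol L_A$, the last path can be chosen with its second node after $A$. Along each path, add coordinates that copy the relevant $\xi_i$ forward. Only non-action nodes do this copying, so $R=(c,v,a)$ under every policy.

The nodes of $\boldsymbol S_A$ contain only collider coordinates and copies of them. This holds because the other positions lie outside $\boldsymbol S_A$, and all copies of $a$ and $v$ come after $A$. So everything that $A$ reads is a function of $c$. Since $(c,v)$ is generated before $A$, every policy makes $a$ and $v$ independent given $c$.

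Using $\min(s,t)\le\sqrt{st}$, and then Cauchy–Schwarz twice,

$$1-d_{TV}\le\sum_c\sqrt{\frac{P(c)P_\pi(c)}{q}}\ \sum_v\sqrt{P_\pi(v\mid c)\,P_\pi(a=g_c(v)\mid c)}\le q^{-1/2}\le\varepsilon.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

**(1)⇒(2).** This follows from Thm. 1.

**(2)⇒(3).** Suppose a path from $A$ to some $V\in\boldsymbol L_A\setminus\boldsymbol S_A^*$ is active given $\boldsymbol S_A^*$. All its nodes are ancestors of $\{A,V\}\cup\boldsymbol S_A^*$. Hence they lie in $An(R)$ and, apart from $A$, precede $A$.

At each collider outside $\boldsymbol S_A^*$, insert a detour along a directed path to its first node in $\boldsymbol S_A^*$ and back, as in Shachter (1998). The colliders of the resulting walk lie in $\boldsymbol S_A^*$, so they are anchored. Its other positions lie in $An(R)\setminus\boldsymbol S_A^*$, so they are outside $\boldsymbol S_A$. The walk is open.

**(3)⇒(1).** This is a backdoor argument of the kind given by Kumor, Zhang, and Bareinboim (2021). Take $\pi_A=P(A\mid\boldsymbol S_A^*)$, defined arbitrarily on null contexts. For a node $V$, let $\boldsymbol K(V)$ consist of the nodes before $V$ that

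- have an anchored non-action child at or after $V$, or
- belong to $\boldsymbol S_{A'}^*$ for an anchored action $A'\succeq V$.

All these nodes are anchored. We show by induction along $\prec$ that $\boldsymbol K(V)$ has the same law in both regimes. For the first node the set is empty. If $V^+$ is the successor of $V$, then $\boldsymbol K(V^+)\subseteq\boldsymbol K(V)\cup\{V\}$. There are three cases.

- If $V$ is not anchored, then $\boldsymbol K(V^+)\subseteq\boldsymbol K(V)$.
- If $V$ is an anchored non-action node, its parents lie in $\boldsymbol K(V)$. Its mechanism is the same in both regimes.
- If $V=A$ is an anchored action, forgetfulness gives $\boldsymbol K(A)=\boldsymbol L_A\cup\boldsymbol S_A^*$. Condition 3 then gives $P(A\mid\boldsymbol K(A))=\pi_A$ almost surely.

In each case the laws of $\boldsymbol K(V^+)$ agree. Finally, $\boldsymbol K(R)$ contains the parents of $R$, which proves Eq. (1). ∎

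### A.3 Proof of Proposition 1

Start from the action on the path that is nearest to $R$, and write the remaining path as $A=V_0\leftrightarrow V_1\leftrightarrow\cdots\leftrightarrow R$. Let $V_j$ be its first node that comes after $A$ in time. The latent parent $U$ of $V_{j-1}$ and $V_j$ precedes $A$, and $V_j$ is an anchored non-action node. Hence $U\in\boldsymbol L_A$. On the walk from $A$ to $U$, the colliders are anchored and precede $A$. All other nodes after the start are latent and precede $A$. So the walk is open. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 2

**Step 1: a sum of squares.** We may assume that $f$ has at least one unknown. Replace each unknown by $(v-v')/2$ and clear denominators. For each of these variables $v$, and likewise each $v'$, add the equation $v^2=4w+5$ with a new variable $w$. This equation forces $v$ to be odd. For odd $v\ge5$, its solution $w$ is odd and at least 5.

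Now name every monomial of degree at least two by a new variable. This takes equations $p-p'=0$ and $p-p'p''=0$, each in distinct variables, and makes the earlier equations affine. Let $\Psi(p_1,\dots,p_n)$ be the sum of the squares of all the resulting equations. Then:

- if $f$ has no integer zero, $\Psi\ge1$ on positive integers;
- if $f$ has an integer zero, $\Psi$ vanishes at some odd integers that are all at least 5;
- every monomial of $\Psi$ with a negative coefficient is multilinear, since this holds for each square.

**Step 2: absorbing the negative terms.** For $J\subseteq\{1,\dots,n\}$, put

$$m_J=\prod_{i\notin J}p_i,\qquad u_J=\prod_{i\in J}\frac{c_i^2}{4},\qquad d_J=\prod_{i\in J}(c_i-1).$$

Write $\Psi-1=\Psi^+-\sum_Ja_Jm_J$, where the $a_J$ and the coefficients of $\Psi^+$ are nonnegative integers. Choose a power of two $\kappa$ with $\kappa\ge9a_J$ for all $J$. Define $\ell\ge1$ by $2^\ell=4^n\kappa$, and set

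$$Q_0=4^n\Big(\Psi^++\sum_J(\kappa-a_J)u_Jm_J\Big),\qquad D_0=\prod_{i\le n}c_i\lceil p_i/c_i\rceil .$$

The polynomial $Q_0$ has nonnegative integer coefficients. We claim that

$$(\kappa-a_J)u_J-\kappa d_J\ge-a_J.\tag{3}$$

If $c_i=2$ for all $i\in J$, this is an equality. If $c_i=1$ for some $i\in J$, then $d_J=0$. Otherwise $d_J\le\frac89u_J$, because $4(c-1)/c^2$ is always at most 1 and is at most $8/9$ for $c\ge3$. In the last two cases the left side of Eq. (3) is nonnegative.

Let $s_i=p_i+c_i-1$. Since $c_i\lceil p_i/c_i\rceil\le s_i$, we have $D_0\le\prod_{i\le n} s_i=\sum_Jd_Jm_J$. Eq. (3) now gives

$$Q_0-2^\ell D_0\ge4^n(\Psi-1),\tag{4}$$

with equality when all $c_i=2$ and all $p_i$ are odd.

**Step 3: removing the factor $2^\ell$.** Add $\ell$ groups, each of four new pairs $(p_i,c_i)$. For group $j$, let $Q_j=\sum_i(p_i^4+c_i^4)$ and $D_j=\prod_ic_i\lceil p_i/c_i\rceil$, with $i$ ranging over the group. Set $Q=\prod_{j=0}^\ell Q_j$, and note that $D=\prod_{j=0}^\ell D_j$.

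Convexity gives $(s_i+1)^4\le8(p_i^4+c_i^4)$, and AM–GM gives $D_j\le\frac14\sum_is_i^4$. Therefore

$$2Q_j-D_j\ge\tfrac14\sum_i\big((s_i+1)^4-s_i^4\big).\tag{5}$$

The right side is positive. It exceeds 16 unless all eight variables of the group equal 1.

*Suppose $f$ has a zero.* By the equality case of Eq. (4), choose the first $n$ pairs so that $Q_0<2^\ell D_0$. Set each remaining pair to $(b+1,b)$. As $b\to\infty$, we have $D_j/Q_j\to2$ for every $j\ge1$. Hence $Q<D$ for large $b$.

*Suppose $f$ has no zero.* Then $Q_0\ge2^\ell D_0$ by Eq. (4). First assume that some group $j$ contains a variable greater than 1. Put $Q'=Q/Q_j$ and $D'=D/D_j$. Eq. (5) for the other groups gives $Q'\ge2D'$. Also $Q(\mathbf 1)=8Q'(\mathbf 1)\le8Q'$. Thus

$$Q-Q(\mathbf 1)\ge Q'(Q_j-8)\ge D'(2Q_j-16)\ge D.$$

Otherwise, $D=D_0$ and $Q-Q(\mathbf 1)=8^\ell(Q_0-Q_0(\mathbf 1))$. Every monomial of $\prod_{i\le n}(p_i+c_i^2)$ occurs in $Q_0$, so

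$$Q_0-Q_0(\mathbf 1)\ge\prod_{i\le n}(s_i+1)-2^n\ge\prod_{i\le n}s_i-1\ge D-1.$$

If $D\ge2$, then $8^\ell(D-1)\ge D$, as required. ∎

### B.2 Proof of Proposition 3

For each type $y$, fix an action $M_y$ of that type with the smallest domain, and number its values $0,\dots,y-1$. Let $r$ be the domain size of $F$. The *branch* of a source consists of the source, its readings and, for $Z_y$, the actions of type $y$. In the expert regime, d-separation gives two facts.

- **(I1)** The branches are mutually independent.
- **(I2)** Let $I$ be a set of types. Given $(M_y)_{y\in I}$, the sources $Z_y$ with $y\in I$ and their readings are jointly independent of $F$, $X$ and all other branches.

**Simulation principle.** At any moment, let $\Lambda$ list the latest reading of each source, or the source itself if it has no reading yet. To each stage we assign a *summary* $\sigma$, which is a function of the expert's actions. The imitator stores a simulated value of $\sigma$ in its own actions. We maintain the invariant that $\Lambda$ and the stored value have the expert's joint law of $(\Lambda,\sigma)$.

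A new reading preserves the invariant, because its mechanism is unchanged and no action is its descendant in $\mathcal G_f$. Next, let $\rho$ denote the readings of a stage and $\sigma'$ its summary. The imitator draws from $P(\sigma'\mid\sigma,\rho)$. This preserves the invariant provided that, under the expert,

$$\sigma'\perp\!\!\!\perp\Lambda\mid(\sigma,\rho).\tag{6}$$

If a stage has several actions, they draw the coordinates of a code for $\sigma'$ one at a time by the chain rule. Their scopes permit this.

The last summary will be $X$. At that point $(\Lambda,X)$ are the parents of $R$, so Eq. (1) follows. All distributions used involve only observed variables. It remains to give summaries that fit in the available actions and satisfy Eq. (6).

**Case $h\le r$.** Use constant summaries before stage $F$. Use $M_h$ at stage $F$, and $X$ at stage $X$. Eq. (6) holds at $F$ by (I1), and at $X$ by (I2) with $I=\{h\}$.

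**Case $h>r$.** Define

$$t_i=M_{p_i}\bmod c_i,\qquad \iota=\big(\lfloor M_{p_i}/c_i\rfloor,\ M_{c_i}\big)_{i\le N}.$$

The pair $(t,\iota)$ carries exactly the information in $(M_y)_{y\in\mathcal Y}$, and $\iota$ has $D$ possible values. If $D=1$, put the single value in a set $I_1$ and leave $I_2,\dots,I_k$ empty. Otherwise, partition the values into sets $I_1,\dots,I_k$ with $|I_j|\le\mu_j(x)-1$. This is possible because $Q(x)-k\ge D$.

Let $j^*$ be the index with $\iota\in I_{j^*}$. The summaries are:

- at $T_i$: $(t_1,\dots,t_i)$;
- at $C_j$: $t$, together with $(\mathrm{done},F)$ if $j^*<j$, with $(\iota,M_h)$ if $j^*=j$, and with "wait" if $j^*>j$;
- at $B_j$: $t$, together with $(\mathrm{done},F)$ if $j^*\le j$, and with "wait" otherwise;
- at stages $F$ and $X$: the variables $F$ and $X$, respectively.

*The summaries fit.* The value $t_i$ stays in $T_i$, which has at least $c_i$ values. Stage $C_j$ has at least $\mu_jh$ joint values. If $D>1$, it needs at most $r+|I_j|h+1\le\mu_jh$ of them. If $D=1$, it needs $h$ values for $j=1$ and $r$ values afterwards. Stage $B_j$ needs at most $r+1\le h$ values.

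*Eq. (6) holds.*

- At $T_i$, it follows from (I1).
- At $C_j$, a "done" summary is copied. Any other value of the old summary is an event of the $Z$-branches, and on that event the new summary is a function of those branches. The only unread member of $\Lambda$ lies in the branch of $W$, so (I1) applies.
- At $B_j$, the summary is copied unless it has the form $(t,\iota,M_h)$. Conditioning on such a value is the same as conditioning on all the $M_y$. So (I2) applies, with $I$ the set of all types.
- Stage $F$ copies its summary from $B_k$, which never says "wait".
- At stage $X$, the only parent of $X$ is $F$. ∎

### B.3 Proof of Proposition 4

Write $Q=Q(x)$ and $D=D(x)$. Set $r=(2D)^{2Q}+1$ and $h=2Dr$.

Let each $Z_y$ be uniform on $y$ values, and write $z=(z_y)_{y\in\mathcal Y}$. Let $W$ be uniform on all functions $w(z,z_h)$ with values in $\{1,\dots,r\}$. Every reading and every typed action has the same domain as its parent and copies it. The expert sets $F=W(Z,Z_h)$ and $X=F$, both with domain $\{1,\dots,r\}$. The reward is the indicator of $X=W(Z,Z_h)$, computed from the last readings. So the expert has $R=1$ surely.

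Suppose that a deterministic policy also has $R=1$ surely. For $i=1,\dots,N$ in turn, choose $\lceil p_i/c_i\rceil$ values of $z_{p_i}$ on which $T_i$ is constant, given the values already fixed for $T_1,\dots,T_{i-1}$. The pigeonhole principle permits this. Leave each $z_{c_i}$ unrestricted. We obtain a set $\Omega$ of $D$ values of $z$ on which all the $T_i$ are constant.

With these constants fixed, record two objects for each function $w$.

1. For each $j$, record the table that gives $B_j$ as a function of $C_j$. These tables have $\sum_j\mu_jh=Qh$ entries in total, so there are at most $h^{Qh}$ possibilities.
2. For each $z\in\Omega$, record the table that gives $X$ as a function of $F$. It is well defined because $X$ does not read $Z_h$. There are at most $r^{rD}$ possibilities.

Only the stages $B_j$ and $X$ read $W$. The records therefore suffice to run the policy on any $(z,z_h)$ with $z\in\Omega$. Since the policy never errs, they determine $w$ at all $Dh$ such points. Hence

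$$r^{Dh}\le h^{Qh}\,r^{rD}.$$

Substitute $rD=h/2$ and take $h$-th roots. Using $h=2Dr$, we get $r^{D-Q-1/2}\le(2D)^Q$. Since $D\ge Q+1$, this gives $r\le(2D)^{2Q}$, a contradiction.

Every deterministic policy thus errs on some configuration of the sources. Let $\delta$ be the reciprocal of the number of configurations. A stochastic policy is a mixture of deterministic policies chosen independently of the sources. So every policy, and every mixture of policies, has mean reward at most $1-\delta$. ∎

### B.4 Proof of Theorem 3

Part 1 follows from Props. 2 and 3, and part 2 from Props. 2 and 4.

By the Davis–Putnam–Robinson–Matiyasevich theorem (see Davis 1973), the set of integer polynomials with an integer zero is r.e.-complete under many-one reductions. Hence non-imitability is r.e.-hard.

It is also r.e. Fix $P(\boldsymbol O)$. For each model inducing it, the policies that match the reward law form a closed subset of the compact set of all policies. If these subsets have empty intersection, then finitely many of them do. So non-imitability is witnessed by finitely many models with a common $P(\boldsymbol O)$.

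For a fixed number of models and fixed domain sizes, the existence of such a witness is a first-order sentence over the real field. Such sentences are decidable (Tarski 1951). Enumerating the numbers of models and the domain sizes completes the proof. ∎

### B.5 Proof of Corollary 1

Apart from the rewards, different steps are independent in both regimes. If $f$ has no integer zero, use the policy of Prop. 3 at every step. It reproduces the joint law of all non-reward parents of the rewards, and hence the law of the reward process.

Otherwise, use the model of Prop. 4 at every step. Set $R_{-1}=1$, and let $R_t$ be $R_{t-1}$ times the success indicator of step $t$. The expert always succeeds. Under any policy, the steps succeed independently, each with probability at most $1-\delta$. ∎
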